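# Best Constants in the Hadamard Inequality for $s$-Convex Functions on Intervals and Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best constant in the left Hermite–Hadamard inequality for nonnegative $s$-convex functions in the second sense, $0<s\le1$. This closes the gap between the bounds of Jagers. We also obtain the exact constant for every positive integrable weight and every interior point of an interval, and for the centre of every centrally symmetric convex body in $\mathbb R^n$. For arbitrary convex bodies we prove that the worst constant at the centroid has order $(\log n)^{s-1}$, and that the simplex realizes this order. This part uses the recent proof of the Kannan–Lovász–Simonovits conjecture. As an application, the largest possible defect in the same inequality for bounded Borel $\varepsilon$-convex functions is $\varepsilon(\log_2\log n+O(1))$.

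**AMS (MOS) Subject Classification Codes:** 26D15, 26B25, 52A23, 60E15

**Key Words:** Hadamard's inequality; $s$-convex functions; best constant; convex bodies; couplings.

## 1. Introduction

A convex function $f$ on $[a,b]$ satisfies the Hermite–Hadamard inequality

$$f\Big(\frac{a+b}2\Big)\le\frac1{b-a}\int_a^bf(x)\,dx\le\frac{f(a)+f(b)}2.\tag{1.1}$$

Fix $0<s\le1$. Following Breckner [2] and Hudzik and Maligranda [8], a nonnegative function on a convex set is called *$s$-convex* (in the second sense) if

$$f(tx+(1-t)y)\le t^sf(x)+(1-t)^sf(y)\tag{1.2}$$

for all $x,y$ in the set and $t\in[0,1]$. Dragomir and Fitzpatrick [4] extended (1.1) to this class.

**Theorem 1** ([4]). *If $f:[0,\infty)\to[0,\infty)$ is $s$-convex and integrable on $[a,b]$, where $0\le a<b$, then*

$$2^{s-1}f\Big(\frac{a+b}2\Big)\le\frac1{b-a}\int_a^bf(x)\,dx\le\frac{f(a)+f(b)}{s+1}.\tag{1.3}$$

The constant on the right is sharp. Let $c(s)$ be the largest number that can replace $2^{s-1}$ on the left. Hussain, Bhatti and Iqbal [9], who give refinements of (1.3), record the estimates of Jagers [10]:

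$$\frac{2^{s+1}-1}{s+2}\le c(s)\le2^{\frac{s-1}{s+1}}\Big(\frac{2^s-1}s\Big)^{\frac s{s+1}}.\tag{1.4}$$

We determine $c(s)$ and treat the same problem in every dimension. For a convex body $K\subset\mathbb R^n$, let $z_K$ be its centroid and put $A_K(f)=|K|^{-1}\int_Kf$. Let $c(K,s)$ be the largest constant such that

$$c(K,s)\,f(z_K)\le A_K(f)$$

for all measurable $s$-convex $f$ on $K$. We show that every centrally symmetric $K$ has the same constant,

$$c_n(s)=\frac n{2(n+s)}\int_0^1\Big(t^{-\frac1{n+s}}+(1-t)^{-\frac1{n+s}}\Big)^s\,dt.\tag{1.5}$$

In particular $c(s)=c_1(s)$. Without symmetry the constant can tend to zero, but only slowly: for $n\ge2$, $\inf_Kc(K,s)$ lies between two absolute multiples of $(\log n)^{s-1}$.

The exact constants come from the classical antitone coupling and its Kantorovich potentials (see [16]). For general bodies we couple $O(\log n)$ uniform points so that their average equals the centroid with high probability. Couplings with constant sum are studied under the name of complete mixability [17].

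Our construction borrows two ideas. The first is to compare sums with Gaussian vectors through martingales, as in [6]. The second is Maurey's representation of a martingale with bounded quadratic variation as the average of two Gaussian vectors (see [5]), which also enters the solution of Talagrand's convexity problem [7]. Convex-order comparisons for sums of independent log-concave vectors, related to Lemma 11 below, appear in [18]. Such comparisons test only convex functions, so for (1.2) we construct an exact cancellation instead.

The following known results are needed in Section 3. A distribution is *isotropic* if it has mean $0$ and covariance $I$. Symmetric matrices are compared in the positive semidefinite order. The first result is the Kannan–Lovász–Simonovits conjecture [11], proved by Bizeul, Klartag and Lehec using a criterion of Song and Zhang.

**Lemma 2** ([1, Theorem 1.1]). *There is an absolute constant $\Lambda\ge1$ such that $\operatorname{Var}_\mu(g)\le\Lambda\int|\nabla g|^2d\mu$ for every isotropic log-concave probability measure $\mu$ on $\mathbb R^n$ and every locally Lipschitz $g\in L^2(\mu)$.*

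**Lemma 3** (Tropp [15]). *Let $W_1,\dots,W_m$ be independent bounded random symmetric $n\times n$ matrices.*

(a) *$\mathbb E\operatorname{Tr}\exp(\sum W_i)\le\operatorname{Tr}\exp(\sum\log\mathbb Ee^{W_i})$.*

(b) *If $0\le W_i\le RI$ and $\mathbb EW_i=I$, then $\frac m2I\le\sum W_i\le\frac{3m}2I$ outside an event of probability at most $2ne^{-m/(10R)}$.*

**Lemma 4** (Wang and Wang [17]). *Suppose a distribution on $[0,L]$ has a monotone density and its mean lies in $[L/N,\,L-L/N]$, where $N$ is a positive integer. Then there are $N$ random variables with this distribution whose sum is constant.*

Section 2 contains the exact constants, Section 3 treats arbitrary convex bodies, and Section 4 gives the application to approximately convex functions.

## 2. Inequalities for Intervals and Symmetric Bodies

Call a Borel function $g:\mathbb R^n\to[0,\infty)$ *admissible* if $g(0)=1$ and $\sum t_i^sg(x_i)\ge1$ for every finite convex combination with $\sum t_ix_i=0$.

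**Lemma 5.** *If $g$ is admissible, there is a measurable $s$-convex $f$ on $\mathbb R^n$ with $f\le g$ and $f(0)=1$.*

*Proof.* Let $f(x)$ be the infimum of $\sum t_i^sg(x_i)$ over all finite convex combinations $x=\sum t_ix_i$. Then $0\le f\le g$ and $f(0)=1$. Concatenating representations of $x$ and $y$ gives (1.2). Each set $\{f<c\}$ is a countable union of continuous images of Borel sets, and is therefore Lebesgue measurable. □

**Theorem 6.** *Let $a<z<b$, and let $w$ be integrable and almost everywhere positive on $[a,b]$. Put*

$$\alpha(r)=\int_0^rx^sw(z-x)\,dx,\qquad\beta(r)=\int_0^rx^sw(z+x)\,dx,\qquad m=\min\{\alpha(z-a),\beta(b-z)\},$$

$$C_w=\int_0^m\Big(\frac1{\alpha^{-1}(t)}+\frac1{\beta^{-1}(m-t)}\Big)^s\,dt.$$

*Then every measurable $s$-convex $f$ on $[a,b]$ satisfies*

$$C_w\,f(z)\le\int_a^bf(x)w(x)\,dx.\tag{2.1}$$

*Equality holds for a measurable function that is $s$-convex on all of $\mathbb R$ and has $f(z)=1$.*

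*Proof.* Take $z=0$, and write $\kappa(x,y)=(1/x+1/y)^s$ for $x,y>0$. Apply (1.2) to $0=\frac y{x+y}(-x)+\frac x{x+y}y$. This gives

$$\kappa(x,y)f(0)\le x^{-s}f(-x)+y^{-s}f(y).$$

Substituting $x=\alpha^{-1}(t)$, $y=\beta^{-1}(m-t)$ and integrating over $0<t<m$, we obtain

$$C_wf(0)\le\int_{-R}^{R'}fw,\qquad R=\alpha^{-1}(m),\quad R'=\beta^{-1}(m).$$

Since $f\ge0$, (2.1) follows.

For equality we may assume, after a reflection, that $R=-a$. The equation $\alpha(x)+\beta(\tau(x))=m$ defines a decreasing homeomorphism $\tau:(0,R)\to(0,R')$. Note that

$$-sy^{-1-s}\le\partial_2\kappa(x,y)\le0,\qquad\partial_1\partial_2\kappa=s(s-1)\Big(\frac1x+\frac1y\Big)^{s-2}\frac1{x^2y^2}\le0.\tag{2.2}$$

Define

$$v(y)=-\int_y^{R'}\partial_2\kappa(\tau^{-1}(\eta),\eta)\,d\eta\quad(0<y<R'),\qquad v(y)=0\quad(y\ge R'),$$

$$u(x)=\sup_{y>0}\big(\kappa(x,y)-v(y)\big)\quad(x>0).$$

Both functions are nonnegative and nonincreasing, and $v$ is finite and continuous.

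Fix $x<R$. On $(0,R')$ the derivative of $y\mapsto\kappa(x,y)-v(y)$ is $\partial_2\kappa(x,y)-\partial_2\kappa(\tau^{-1}(y),y)$. By (2.2) it is nonnegative for $y<\tau(x)$ and nonpositive for $y>\tau(x)$. The function also decreases on $[R',\infty)$. Hence $u$ is finite everywhere, and

$$u(x)+v(y)\ge\kappa(x,y),\quad\text{with equality if }y=\tau(x).\tag{2.3}$$

Set $g(0)=1$, and $g(-x)=x^su(x)$, $g(x)=x^sv(x)$ for $x>0$. The equality in (2.3) gives $\int_a^bgw=C_w$.

To see that $g$ is admissible, fix the points $x_i$. The concave function $t\mapsto\sum t_i^sg(x_i)$ attains its minimum over the polytope

$$\Big\{t\ge0:\ \sum t_i=1,\ \sum t_ix_i=0\Big\}$$

at a vertex. A vertex uses either the single point $0$ or two points $-x<0<y$. The value there is $1$ or $(u(x)+v(y))/\kappa(x,y)\ge1$, respectively.

The function supplied by Lemma 5 therefore satisfies $C_w\le\int fw\le\int gw=C_w$. □

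Taking $z=(a+b)/2$ and $w=1/(b-a)$ gives the constant left undetermined by (1.4).

**Corollary 7.** *For $0<s\le1$,*

$$c(s)=\frac1{2(s+1)}\int_0^1\Big(t^{-\frac1{s+1}}+(1-t)^{-\frac1{s+1}}\Big)^s\,dt.$$

**Theorem 8.** *If $K\subset\mathbb R^n$ is a centrally symmetric convex body and $0<s\le1$, then $c(K,s)=c_n(s)$, and the constant is attained.*

*Proof.* Let $K=-K$, and let $\|\cdot\|$ be the norm with unit ball $K$. Put $w(x)=\frac n2|x|^{n-1}$ on $[-1,1]$. For this weight and $z=0$ we have $C_w=c_n(s)$. If $\sigma$ is the normalized cone measure on $\partial K$, then

$$A_K(f)=\int_{\partial K}\int_{-1}^1f(x\theta)w(x)\,dx\,d\sigma(\theta)\ge c_n(s)f(0)$$

by Theorem 6.

Let $g$ be the admissible function constructed above for this weight, and put

$$g_0(x)=\tfrac12\big(g(\|x\|)+g(-\|x\|)\big).$$

Then $A_K(g_0)=c_n(s)$. By Lemma 5 it suffices to show that $g_0$ is admissible.

Let $\sum t_ix_i=0$ be a convex combination and put $r_i=\|x_i\|$. By the triangle inequality, $t_ir_i\le\sum_{j\ne i}t_jr_j$. Divide a circle into arcs of lengths $t_ir_i$. Let $a_{ij}$ be the length of the part of the $i$-th arc that is antipodal to the $j$-th arc. Then $a_{ij}=a_{ji}$, $a_{ii}=0$ and $\sum_ja_{ij}=t_ir_i$. Consequently

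$$t=\sum_{r_i=0}t_ie_i+\sum_{i<j,\ r_ir_j>0}a_{ij}\Big(\frac{e_i}{r_i}+\frac{e_j}{r_j}\Big).$$

Thus $t$ is a convex combination of probability vectors $p$ of two kinds: $p=e_i$ with $r_i=0$, and $p$ supported on two indices with $p_ir_i=p_jr_j$. For each of them, $\sum p_i^sg_0(x_i)\ge1$ because $g$ is admissible on the line. Concavity gives the same inequality for $t$. □

**Remark 9.** For $s=\frac12$ the constant in (1.3) is about $0.707$, the bounds (1.4) are about $0.731$ and $0.745$, and $c(\frac12)\approx0.742$. By dominated convergence, $c_n(s)\to2^{s-1}$ as $n\to\infty$. So the constant of Theorem 1 is the high-dimensional limit of the sharp constants for symmetric bodies. The weight $w(x)=(x-a)^{\lambda-1}+(b-x)^{\lambda-1}$, $\lambda>0$, in Theorem 6 gives the sharp form of the left inequality for fractional integrals considered in [14].

## 3. Inequalities for Arbitrary Convex Bodies

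From now on $n\ge2$, and $C$ denotes absolute constants. We first construct the coupling and then deduce the inequalities.

Let $K$ be a convex body whose uniform random point $X$ is isotropic. Let $\xi$ be an independent standard Gaussian vector and let $0<\delta<1$. The law $\mu$ of $\sqrt{1-\delta^2}\,X+\delta\xi$ is isotropic and log-concave. Its density is $e^{-V}$ with $V$ smooth and convex. Since $X$ is bounded, every derivative of $V$ of order at least two is bounded.

Consider the diffusion

$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t,\tag{3.1}$$

which is reversible with respect to $\mu$. Let $U(t,x)=\mathbb E[Y_t\mid Y_0=x]$, let $J_t(x)$ be the Jacobian matrix of $U(t,\cdot)$ at $x$, and put

$$H_t=J_tJ_t^{\mathsf T},\qquad M_t=\int H_t\,d\mu.$$

**Lemma 10.** *For $t\ge0$ we have $0\le H_t\le I$, $\int|U(t,\cdot)|^2d\mu\le ne^{-2t/\Lambda}$, and*

$$\Lambda^{-1}e^{-2t}I\le M_t\le e^{-2t/\Lambda}I.\tag{3.2}$$

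*Proof.* Since $\nabla V$ is monotone, the distance between two solutions of (3.1) with the same noise does not increase. Hence $U(t,\cdot)$ is $1$-Lipschitz and $H_t\le I$.

Let $\theta$ be a unit vector, and let $\nu$ be the spectral measure of the function $\langle\theta,\cdot\rangle$ for the operator $-\Delta+\nabla V\cdot\nabla$ on $L^2(\mu)$. This function has mean $0$, norm $1$ and Dirichlet energy $1$. So $\nu$ is a probability measure with mean $1$, and by Lemma 2 it is supported in $[1/\Lambda,\infty)$. Moreover,

$$\int\langle\theta,U(t,\cdot)\rangle^2d\mu=\int e^{-2\lambda t}d\nu(\lambda),\qquad\langle M_t\theta,\theta\rangle=\int\lambda e^{-2\lambda t}d\nu(\lambda).$$

Both upper bounds follow. The lower bound follows from $\lambda\ge1/\Lambda$ and Jensen's inequality. □

Let $T>1$. For a stationary solution on $[-T,0]$, Itô's formula applied to $U(-t,Y_t)$ gives

$$Y_0=U(T,Y_{-T})+\sqrt2\int_{-T}^0J_{-t}(Y_t)\,dB_t.\tag{3.3}$$

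We split the integral at time $-\frac12$ and treat the two parts differently.

**Lemma 11.** *Let $(Y^i,B^i)$, $1\le i\le p$, be independent stationary solutions, and put*

$$E=\sqrt2\sum_{i=1}^p\int_{-T}^{-1/2}J_{-t}(Y^i_t)\,dB^i_t.$$

*From the paths up to time $-\frac12$ and one independent Gaussian vector, one can construct $G$ and $G'$, each with law $N(0,12\Lambda pI)$, such that*

$$\mathbb P\big(E\ne\tfrac12(G+G')\big)\le ne^{-p}.$$

*Proof.* The quadratic variation matrix of $E$ is $Q=2\Lambda\sum_i\sum_{j\ge0}A_{ij}$, where

$$A_{ij}=\frac1\Lambda\int_{[j\Lambda,(j+1)\Lambda]\cap[1/2,T]}H_t(Y^i_{-t})\,dt.$$

By Lemma 10, $0\le A_{ij}\le I$ and $\mathbb EA_{ij}\le e^{-2j}I$. The matrices $R_i=\sum_je^jA_{ij}$ are bounded and independent, and

$$\mathbb E(I+eR_i)\le\Big(1+\frac{e^2}{e-1}\Big)I\le e^2I.$$

The function $\phi(r)=r/(1+r)$ is operator monotone, so

$$A_{ij}\le2\phi(A_{ij})\le2\phi(e^{-j}R_i).$$

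For $r\ge0$ we have $\sum_{j\ge0}\phi(e^{-j}r)\le\int_{-1}^\infty\phi(e^{-x}r)\,dx=\log(1+er)$. Therefore

$$Q\le4\Lambda\sum_i\log(I+eR_i).$$

Lemma 3(a) gives $\mathbb E\operatorname{Tr}\exp\big(\sum_i\log(I+eR_i)\big)\le ne^{2p}$. With $\sigma^2=12\Lambda p$, Markov's inequality yields $\mathbb P(\|Q\|\ge\sigma^2)\le ne^{-p}$.

Stop the martingale defining $E$ when the norm of its quadratic variation reaches $\sigma^2$. Denote the terminal values of the stopped martingale and its quadratic variation by $\tilde E$ and $\tilde Q$. The associated complex exponential martingale is bounded, so

$$\mathbb E\exp\big(i\langle\theta,\tilde E\rangle+\tfrac12\langle\tilde Q\theta,\theta\rangle\big)=1\qquad(\theta\in\mathbb R^n).$$

If $\zeta$ is an independent standard Gaussian vector, both vectors $\tilde E\pm(\sigma^2I-\tilde Q)^{1/2}\zeta$ therefore have characteristic function $e^{-\sigma^2|\theta|^2/2}$. Take them as $G$ and $G'$. □

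**Lemma 12.** *For every integer $m\ge1$ there are jointly distributed random vectors $X_1,\dots,X_{2m},G,G',Z$ with the following properties.*

(i) *Each $X_i$ is uniform on $K$, and each of $G,G'$ has law $N(0,24\Lambda mI)$.*

(ii) *$Z$ is a centred Gaussian vector, independent of $(G,G')$, with $\operatorname{Cov}Z\ge\frac{2m}{e\Lambda}I$.*

(iii) *With $\eta=6n\sqrt m\,e^{-m/(56\Lambda)}$,*

$$\mathbb E\min\Big\{1,\Big|\sum X_i-\tfrac12(G+G')-Z\Big|\Big\}\le\eta.$$

*Proof.* Run $2m$ independent stationary solutions on $[-T,-\frac12]$, and construct $G,G'$ by Lemma 11. Split the indices into two groups $I_1,I_2$ of size $m$. Divide $[-\frac12,0]$ into equal intervals $[t_l,t_{l+1}]$ of length $h$. We continue the solutions one interval at a time. For $a=1,2$ write

$$\Gamma_l^a=\sum_{i\in I_a}H_{-t_l}(Y^i_{t_l}),\qquad D_l=mM_{-t_l},$$

$$F_l^a=\sqrt2\sum_{i\in I_a}J_{-t_l}(Y^i_{t_l})\,(B^i_{t_{l+1}}-B^i_{t_l}).$$

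Call step $l$ *good* if $\frac12D_l\le\Gamma_l^a\le\frac32D_l$ for both values of $a$, and *bad* otherwise.

Given everything constructed up to time $t_l$, including $G$ and $G'$, first choose $(F_l^1,F_l^2)$ as a centred Gaussian vector with covariance

$$2h\begin{pmatrix}\Gamma_l^1&W\\W&\Gamma_l^2\end{pmatrix},\qquad W=\begin{cases}D_l-\frac12(\Gamma_l^1+\Gamma_l^2)&\text{at a good step},\\0&\text{at a bad step}.\end{cases}$$

This matrix is positive semidefinite, because at a good step $\Gamma_l^a\ge\frac12D_l$ and $\frac12D_l\pm W\ge0$. Next draw the Brownian increments of group $a$ on $[t_l,t_{l+1}]$ from Wiener measure, conditioned on the chosen value of the linear functional $F_l^a$. Then solve (3.1) on this interval.

Given the past, $F_l^a$ has the law it would have under Wiener measure. So the increments of each group have the Wiener law given the past. Each group, taken by itself, thus consists of $m$ independent stationary solutions on $[-T,0]$.

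At a good step put $Z_l=F_l^1+F_l^2$. At a bad step let $Z_l$ be a new independent $N(0,4hD_l)$ vector. In both cases the conditional law of $Z_l$ given the past is $N(0,4hD_l)$, which is deterministic. Hence $Z=\sum_lZ_l$ is Gaussian and independent of $(G,G')$. By (3.2), $M_{-t_l}\ge(e\Lambda)^{-1}I$, and (ii) follows.

Apply Lemma 3(b), within each group, to the matrices $M_{-t_l}^{-1/2}H_{-t_l}(Y^i_{t_l})M_{-t_l}^{-1/2}$ with $R=e\Lambda$. A given step is then bad with probability at most $4ne^{-m/(28\Lambda)}$. The vectors $F_l^1+F_l^2-Z_l$ are martingale differences. They vanish at good steps and have conditional second moment at most $8hmn$ at bad steps. There are $1/(2h)$ steps, so

$$\mathbb E\Big|\sum_l(F_l^1+F_l^2)-Z\Big|^2\le16mn^2e^{-m/(28\Lambda)}.\tag{3.4}$$

By the definition of $\mu$, we can attach to each $Y_0^i$ a uniform point $X_i$ of $K$ with $\mathbb E|X_i-Y_0^i|^2\le2\delta^2n$. Now sum (3.3) over $i$. The terms $U(T,Y^i_{-T})$ tend to $0$ in $L^2$ as $T\to\infty$. Since $J$ is bounded and continuous, the $L^2$ distance between $\sum_lF_l^a$ and the corresponding stochastic integral over $[-\frac12,0]$ tends to $0$ as $h\to0$. This distance depends only on the law of group $a$.

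Choose $\delta$ small, then $T$ large and $h$ small, so that these three errors contribute at most $\eta/6$ to the expectation in (iii). Lemma 11 contributes at most $ne^{-2m}\le\eta/6$, and (3.4) contributes at most $4\eta/6$. □

**Proposition 13.** *For each $n\ge2$ there is a power of two $N\le C\log n$ with the following property. For every convex body $K\subset\mathbb R^n$ there are jointly distributed points $X_1,\dots,X_N$, each uniform on $K$, such that*

$$\mathbb P\Big(\frac{X_1+\dots+X_N}N\ne z_K\Big)\le\frac1n.$$

*Proof.* By affine invariance we may assume that $K$ is isotropic. Let $q=\lceil17\Lambda^2\rceil$, and let $k$ be the power of two with $2q<k\le4q$. We use Lemma 12 with an $m$ to be chosen at the end.

*Cancelling the Gaussian terms.* Take independent copies $(G_j,G_j')$ of $(G,G')$, indexed by $j\in\mathbb Z/k\mathbb Z$, and put

$$W_j=-\frac1{2q}\Big(\sum_{l=1}^qG_{j+l}+\sum_{l=q+1}^{2q}G'_{j+l}\Big).$$

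The indices $j,j+1,\dots,j+2q$ are distinct. So $W_j$ is independent of $(G_j,G_j')$ and has law $N(0,\frac{12\Lambda m}qI)$. Since $q\ge6e\Lambda^2$, the matrix $\Sigma=\operatorname{Cov}Z-\operatorname{Cov}W_j$ is positive semidefinite.

Let $\zeta_j$ be new independent $N(0,\Sigma)$ vectors, with average $\bar\zeta$, and set

$$Z_j=W_j+\sqrt{\tfrac k{k-1}}\,(\zeta_j-\bar\zeta).$$

Each triple $(G_j,G_j',Z_j)$ has the law of $(G,G',Z)$, and

$$\sum_j\big(\tfrac12(G_j+G_j')+Z_j\big)=0.$$

To each triple attach $2m$ points, using their conditional law in Lemma 12. We obtain $2mk$ uniform points of $K$ whose sum $S$ satisfies $\mathbb E\min\{1,|S|\}\le k\eta$.

*Removing the remaining error.* An isotropic convex body contains the Euclidean unit ball [11, Theorem 4.1]. For $|y|\le1$, both $K$ and $K+y$ therefore contain $(1-|y|)K+y$, whose volume is at least $(1-n|y|)|K|$. Hence, for every $y$, the total variation distance between the uniform laws on $K$ and $K+y$ is at most $n\min\{1,|y|\}$.

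Take two independent families as above, with sums $S,S'$ and first members $X_1,X_1'$. Replace $X_1$ by $X_1-S'$ and $X_1'$ by $X_1'-S$. The $N=4mk$ points now sum to $0$.

By independence, the law of each modified point is within $nk\eta$ of the uniform law in total variation. By maximal coupling, each can be changed on an event of probability at most $nk\eta$ so that it becomes exactly uniform. The sum is then nonzero with probability at most

$$2nk\eta=12kn^2\sqrt m\,e^{-m/(56\Lambda)}.$$

Since $k$ and $\Lambda$ are absolute constants, this is at most $1/n$ for some power of two $m\le C\log n$. □

**Theorem 14.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body and let $\gamma\ge0$. Suppose that $f:K\to[0,\infty)$ is measurable and*

$$f\Big(\frac{x+y}2\Big)\le2^\gamma\,\frac{f(x)+f(y)}2\qquad(x,y\in K).\tag{3.5}$$

*Then*

$$f(z_K)\le2(C\log n)^\gamma A_K(f).\tag{3.6}$$

*In particular, $c(K,s)\ge C^{-1}(\log n)^{s-1}$ for all $0<s\le1$.*

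*Proof.* Take the points of Proposition 13. As $N$ is a power of two, iterating (3.5) gives

$$f\Big(\frac1N\sum X_i\Big)\le N^{\gamma-1}\sum f(X_i).$$

Since $f\ge0$, taking expectations yields $(1-\frac1n)f(z_K)\le N^\gamma A_K(f)$, which proves (3.6). An $s$-convex function satisfies (3.5) with $\gamma=1-s$. □

The simplex shows that the logarithm cannot be improved.

**Theorem 15.** *Let $\Delta_n$ be an $n$-dimensional simplex. For $n\ge2$ and $0<s\le1$,*

$$C^{-1}(\log n)^{s-1}\le\inf_{K\subset\mathbb R^n}c(K,s)\le c(\Delta_n,s)\le C(\log n)^{s-1}.\tag{3.7}$$

*For fixed $s$, moreover, $c(\Delta_n,s)=(1+o(1))(\log n)^{s-1}$ as $n\to\infty$.*

*Proof.* The first inequality is Theorem 14. Let $d=n+1$, let $\lambda_1,\dots,\lambda_d$ be the barycentric coordinates, and put $\psi=d\max_j\lambda_j$. Then $\psi\ge1$, with equality at the centroid. For $z=tx+(1-t)y$ with $0<t<1$,

$$\psi(z)\ge t\psi(x),\qquad\psi(z)\ge(1-t)\psi(y).\tag{3.8}$$

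So $f=\psi^{s-1}$ is $s$-convex, because

$$f(z)=tf(z)+(1-t)f(z)\le t^sf(x)+(1-t)^sf(y).$$

Let $\xi=(\xi_1,\dots,\xi_d)$ have independent standard exponential coordinates, with sum $S$. Then $\xi/S$ is uniform on $\Delta_n$ and independent of $S$. For $0<\rho<1$,

$$\mathbb P\big(\max_j\xi_j\le(1-\rho)\log d\big)\le e^{-d^\rho},\qquad\mathbb P\big(S>(1+\rho)d\big)\le\frac1{\rho^2d}.$$

Consequently

$$\psi\ge\frac{1-\rho}{1+\rho}\log d\quad\text{outside a set of relative volume }O_\rho(1/n).\tag{3.9}$$

As $f\le1$ and $f(z_{\Delta_n})=1$, the choice $\rho=\frac12$ gives the last inequality in (3.7). Letting $n\to\infty$ and then $\rho\to0$ gives $\limsup(\log n)^{1-s}c(\Delta_n,s)\le1$.

For the reverse asymptotic bound put $L=(1+\rho)\log d$. The exponential law conditioned on $[0,L]$ has a decreasing density and mean $a_L=1-L/(e^L-1)\le L/2$. Apply Lemma 4 with $N=\lceil L/a_L\rceil$, independently in each coordinate. We obtain vectors $\xi^1,\dots,\xi^N$ with sum $Na_L(1,\dots,1)$. Each is distributed as $\xi$ conditioned on the event $\max_j\xi_j\le L$, whose probability is at least $1-d^{-\rho}$.

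Let $S_i$ be the sum of the coordinates of $\xi^i$. The centroid is the convex combination of the points $\xi^i/S_i$ with weights $S_i/(Na_Ld)$. For any measurable $s$-convex $f$, iterating (1.2) and taking expectations therefore gives

$$f(z_{\Delta_n})\le\frac{N\,\mathbb ES^s}{(Na_Ld)^s(1-d^{-\rho})}A_{\Delta_n}(f)\le\frac{N^{1-s}}{a_L^s(1-d^{-\rho})}A_{\Delta_n}(f).$$

Let $n\to\infty$, so that $a_L\to1$, and then let $\rho\to0$. □

**Remark 16.** Inequality (1.2) with $s=0$ and $s=-1$, for $0<t<1$, defines the $P$-functions and the Godunova–Levin functions. Theorem 14 applies to them with $\gamma=1$ and $\gamma=2$. By (3.8) and (3.9), the function $\psi^{-\gamma}$ shows that the resulting factors $\log n$ and $\log^2n$ have the correct order.

**Remark 17.** If $\Lambda$ is any bound for the Poincaré constants in dimension $n$, the proof of Proposition 13 gives $N\le C\Lambda^3\log(n\Lambda)$. Thus Klartag's earlier estimate $\Lambda\le C\log n$ [12] yields (3.6) with $\log^4n$ in place of $\log n$, independently of [1]. We do not determine whether the simplex minimizes $c(K,s)$ exactly. By (3.7), it does so up to an absolute factor.

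## 4. Applications for Approximately Convex Functions

For $\varepsilon>0$, a real function on $K$ is called *$\varepsilon$-convex* if

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon\qquad(x,y\in K,\ 0\le t\le1).\tag{4.1}$$

Hermite–Hadamard inequalities for approximately convex functions of one variable are studied in [13]. In $\mathbb R^n$, the worst uniform distance from an $\varepsilon$-convex function to the convex functions has order $\varepsilon\log n$ (see [3]). The defect in Hadamard's inequality turns out to be exponentially smaller.

**Proposition 18.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body. Every bounded Borel $\varepsilon$-convex function $f$ on $K$ satisfies*

$$f(z_K)-A_K(f)\le\varepsilon(\log_2\log n+C).$$

*On $\Delta_n$ there is a continuous $\varepsilon$-convex function for which the left side is at least $\varepsilon(\log_2\log n-C)$.*

*Proof.* Let $Y$ be the average of the points in Proposition 13. Iterating (4.1) with $t=\frac12$ gives

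$$\mathbb Ef(Y)\le A_K(f)+\varepsilon\log_2N.$$

Put $p=\mathbb P(Y\ne z_K)\le1/n$. If $p=0$, the upper bound follows at once. Otherwise $\mathbb E[Y\mid Y\ne z_K]=z_K$, since $\mathbb EY=z_K$.

The mean of a bounded random vector in $\mathbb R^{n+1}$ lies in the convex hull of its range. By Carathéodory's theorem, there is thus a convex combination of $n+2$ points $y_i\in K$ with

$$\sum t_iy_i=z_K,\qquad\sum t_if(y_i)=\mathbb E[f(Y)\mid Y\ne z_K].$$

Applying (4.1) at most $n+1$ times shows that the last quantity is at least $f(z_K)-(n+1)\varepsilon$. Hence

$$\mathbb Ef(Y)\ge f(z_K)-(n+1)p\varepsilon\ge f(z_K)-2\varepsilon,$$

which proves the upper bound.

On the simplex take $f=-\varepsilon\log_2\psi$. By (3.8), its convexity defect is at most

$$\varepsilon\big(-t\log_2t-(1-t)\log_2(1-t)\big)\le\varepsilon.$$

It is nonpositive and vanishes at the centroid. Estimate (3.9) with $\rho=\frac12$ gives $A_{\Delta_n}(f)\le-\varepsilon(\log_2\log n-C)$. □

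## References

[1] P. Bizeul, B. Klartag, J. Lehec, *Presenting a proof of the Kannan–Lovász–Simonovits conjecture*, arXiv:2610.05474.

[2] W. W. Breckner, *Stetigkeitsaussagen für eine Klasse verallgemeinerter konvexer Funktionen in topologischen linearen Räumen*, Publ. Inst. Math. (Beograd) 23 (1978), 13–20.

[3] S. J. Dilworth, R. Howard, J. W. Roberts, *Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam*, Adv. Math. 172 (2002), 1–14.

[4] S. S. Dragomir, S. Fitzpatrick, *The Hadamard inequalities for $s$-convex functions in the second sense*, Demonstratio Math. 32 (1999), 687–696.

[5] R. Eldan, J. Lehec, *Bounding the norm of a log-concave vector via thin-shell estimates*, Lecture Notes in Math. 2116, Springer, 2014, 107–122.

[6] R. Eldan, D. Mikulincer, A. Zhai, *The CLT in high dimensions: quantitative bounds via martingale embedding*, Ann. Probab. 48 (2020), 2494–2524.

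[7] D. Hua, A. Song, S. Tudose, *On Talagrand's convexity conjecture*, arXiv:2605.10908.

[8] H. Hudzik, L. Maligranda, *Some remarks on $s$-convex functions*, Aequationes Math. 48 (1994), 100–111.

[9] S. Hussain, M. I. Bhatti, M. Iqbal, *Hadamard-type inequalities for $s$-convex functions I*, Punjab Univ. J. Math. 41 (2009), 51–60.

[10] B. Jagers, *On a Hadamard-type inequality for $s$-convex functions*, online note, University of Twente; cited here as reported in [9].

[11] R. Kannan, L. Lovász, M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete Comput. Geom. 13 (1995), 541–559.

[12] B. Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, Ars Inven. Anal. (2023), Paper No. 4.

[13] J. Makó, Zs. Páles, *Approximate Hermite–Hadamard type inequalities for approximately convex functions*, Math. Inequal. Appl. 16 (2013), 507–526.

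[14] E. Set, M. Z. Sarikaya, M. E. Özdemir, H. Yıldırım, *The Hermite–Hadamard's inequality for some convex functions via fractional integrals and related results*, arXiv:1112.6176.

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), 389–434.

[16] C. Villani, *Topics in Optimal Transportation*, Amer. Math. Soc., 2003.

[17] B. Wang, R. Wang, *The complete mixability and convex minimization problems with monotone marginal densities*, J. Multivariate Anal. 102 (2011), 1344–1360.

[18] *A quantitative reverse Hargé inequality and applications in convex geometry*, arXiv:2612.43060.
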